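# Bad semidefinite programs: rational objectives and Hilbert's tenth problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

An objective function is *bad* for a conic linear system if its optimal value is finite and no dual solution has that value. Pataki characterized the semidefinite and second order conic systems that have a bad objective, and placed their recognition in $\mathcal{NP}\cap\text{co-}\mathcal{NP}$ in the real number model. We show that the picture changes completely when the data and the objective must be rational.

Given polynomial equations with integer coefficients, we construct an integer semidefinite system whose bad rational objectives, up to scaling, are in bijection with the rational solutions of the equations. The pathology can be prescribed: an infeasible dual, a finite positive gap, or a zero gap with an unattained dual value.

For semidefinite systems, and also for second order conic systems, deciding whether a bad rational objective exists is equivalent to Hilbert's tenth problem over $\mathbb Q$. By the negative solution of that problem in 2026 preprints, it is undecidable.

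*Key words:* duality; badly behaved instances; closedness of the linear image; rational points; undecidability

*MSC subject classification:* Primary: 90C22, 90C46; secondary: 11U05

## 1 Introduction. An example and the main results

Pataki [10] proved that a semidefinite system violates strong duality for some objective exactly when two matrices of a simple shape can be found in it. He proved a parallel result for second order conic systems. These criteria concern all real objectives. An objective given to a computer is rational, so one would like to strengthen them to say whether a rational system fails for a *rational* objective. In this paper we determine what such a strengthening would require.

Let $K$ be a closed convex cone, and write $u\le_K v$ for $v-u\in K$. To the system $P=\{x\in\mathbb R^m\mid Ax\le_K b\}$ and a vector $c$ we attach the programs
$$
(P_c)\quad \sup\{\langle c,x\rangle\mid Ax\le_K b\},\qquad\qquad (D_c)\quad \inf\{\langle b,y\rangle\mid A^*y=c,\ y\in K^*\}.
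$$
The system is *semidefinite* if $K$ is the cone $\mathcal S^n_+$ of positive semidefinite matrices. It is *second order conic* if $K$ is a product of second order cones.

**Definition 1.** The objective $c$ is *bad* if $\operatorname{val}(P_c)$ is finite and $(D_c)$ has no feasible solution with this value. The system is *badly behaved* if it has a bad objective.

The solutions $x$ and $y$ are always allowed to be real. Bad objectives are closed under positive scaling, so a bad rational objective exists exactly when a bad integer one does.

**Example 1.** The integer system
$$
S(x)=\begin{pmatrix}x_1&x_2&x_3\\ x_2&x_1&2\\ x_3&2&2x_1\end{pmatrix}\oplus\begin{pmatrix}1&x_1\\ x_1&2\end{pmatrix}\succeq0
$$
is badly behaved. Its bad objectives are the vectors
$$
(\alpha,\ \sqrt2\,\mu,\ -\mu),\qquad \alpha\in\mathbb R,\quad \mu\ne0,
$$
as we check in the Appendix. None of them is rational. So for every rational objective there is no duality gap, and the dual value is attained.

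In Example 1 the obstruction is a linear equation. Our first result shows that it can be any system of Diophantine equations.

**Assumption 1.** *We are given $f_1,\dots,f_s\in\mathbb Z[t_1,\dots,t_k]$ of degree at most two, and $\mathcal V\subseteq\mathbb Q^k$ is the set of their common rational zeros.*

The degree bound loses nothing. Introducing new unknowns for products turns any polynomial system into a quadratic one, and gives a bijection on both rational and integer solutions.

**Theorem 1.** *One can construct in polynomial time a badly behaved semidefinite system $\sum_{i=1}^m x_iA_i\preceq0$ with integer data whose bad rational objectives are exactly*
$$
\lambda\,\varphi(t),\qquad t\in\mathcal V,\quad \lambda\in\mathbb Q,\quad\lambda>0. \tag{1.1}
$$
*Here $\varphi(t)=(1,t_1,\dots,t_k,\dots)$ is a polynomial map with integer coefficients that depends only on $k$. The system has a maximum rank slack with entries in $\mathbb Q(\sqrt2)$, and the dual of each bad objective is infeasible.*

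*One can also construct two inhomogeneous integer systems with the same feasible set and the same bad objectives. In one, every bad objective has a finite positive duality gap. In the other, every bad objective has zero gap and an unattained dual value.*

The irrationality in Theorem 1 cannot be removed. We show in Section 2 that a badly behaved rational system with a rational maximum rank slack always has a bad rational objective.

**Theorem 2.** *One can construct in polynomial time a badly behaved second order conic system $Ax\le_K0$ with rational data that has a bad rational objective if and only if $\mathcal V\neq\emptyset$.*

Hilbert's tenth problem over $\mathbb Q$ asks whether a given polynomial with integer coefficients has a rational zero.

**Corollary 1.** *For semidefinite systems with rational data, the question*

*"Does the system have a bad rational objective?"*

*is equivalent to Hilbert's tenth problem over $\mathbb Q$ under computable many-one reductions. The same holds for second order conic systems. Both statements remain true if the input is restricted to homogeneous systems that are known to be badly behaved.*

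We quote the following results. They are used only in Corollary 2. Parts (2) and (3) are from recent preprints.

**Theorem 3.**

1. *(Davis, Putnam, Robinson and Matiyasevich [6].) Every recursively enumerable subset of $\mathbb N$ is a projection of the set of integer zeros of an integer polynomial. In particular, the existence of an integer zero is undecidable.*
2. *(OpenAI [8].) Hilbert's tenth problem over $\mathbb Q$ is undecidable.*
3. *(Bhargava and Burungale [1]; see also Sun [17].) The set $\mathbb Z$ is a projection of the set of rational zeros of a finite system of rational polynomials.*

**Corollary 2.**

1. *By Theorem 3(1), it is undecidable whether an integer semidefinite system has a bad integer objective with $c_1=1$.*
2. *By Theorem 3(2), both questions in Corollary 1 are undecidable. No computable function of the input length bounds the size of the smallest bad integer objective, when one exists.*
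3. *By Theorem 3(1) and (3), for every recursively enumerable $E\subseteq\mathbb N$ there are fixed integer symmetric matrices $A_i,A_i'$ such that, for $\nu\in\mathbb N$, the system*
$$\sum_{i=1}^m x_i(A_i+\nu A_i')\preceq0$$
*has a bad rational objective if and only if $\nu\in E$.*

Pataki's results give polynomial size real certificates of strong duality for all real objectives. By part (2), strong duality for all *rational* objectives has no complete system of finite, algorithmically checkable certificates of any length. Otherwise we could decide it by searching simultaneously for a certificate and for a bad objective.

For a homogeneous system the bad objectives form the set $\operatorname{cl}(A^*K^*)\setminus A^*K^*$. So Corollary 1 also applies to the question of whether a rational linear image of $\mathcal S^n_+$ misses a rational point of its closure. Equivalently, it applies to the question of whether given constraint matrices admit a rational weakly infeasible right hand side.

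**Literature review** Strong duality for all objectives was introduced, for semi-infinite systems, by Duffin, Jeroslow and Karlovitz [3]. The characterizations in [10] rest on the closedness criterion of [9], and were given elementary proofs in [11]. Positive gaps are analyzed in [12], and weakly infeasible right hand sides in [13]. Jiang and Sturmfels [4] study the semialgebraic set of linear maps under which the image of $\mathcal S^n_+$ is not closed. The characterizations in these papers are over the reals.

The closest arithmetic results that we know concern rational points of *convex* sets. Scheiderer [16] found rational polynomials that are sums of squares over $\mathbb R$ but not over $\mathbb Q$. Naldi and Sinn [7] used them to construct a strongly infeasible rational semidefinite program with no rational infeasibility certificate. However, the existence of integer or rational points in a convex semialgebraic set is decidable, by Khachiyan and Porkolab [5] and Safey El Din and Zhi [15]. Our results show that the difference between a linear image of $\mathcal S^n_+$ and its closure already carries the full difficulty of Diophantine equations.

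We borrow three standard devices. These are the trace form of a field extension, the fact that a positive semidefinite matrix on a tensor product is supported on the product of the supports of its partial traces, and the restriction to implied equations that underlies facial reduction [2].

**Organization** Section 2 treats general conic systems and derives the corollaries from Theorems 1 and 2. Section 3 proves Theorem 1, and Section 4 proves Theorem 2. The Appendix verifies Example 1 and one technical lemma.

**Notation and preliminaries** We write $S\bullet T=\operatorname{tr}(S^TT)$, and $\mathcal R(S)$ for the range of $S$. The symbols $\oplus$ and $\otimes$ denote the block diagonal sum and the Kronecker product. A *maximum slack* is a vector $b-Ax$ with $x$ in the relative interior of $P$. In a semidefinite system this is a slack of maximum rank.

We identify an objective with a linear form in $x$. A constraint $Ax\in K$ *certifies* the forms $x\mapsto\langle y,Ax\rangle$ with $y\in K^*$. They make up the convex cone $\Gamma=A^*K^*$. When constraints are combined, their cones of certified forms add. A congruence transformation of a semidefinite constraint leaves $\Gamma$ unchanged. We call an equation $\ell=0$ *firm* if both $\ell$ and $-\ell$ are certified.

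**Lemma 1.** *Let $C=\{x\mid Ax\in K\}$ and $\Gamma=A^*K^*$.*

1. *We have $\operatorname{cl}\Gamma=C^*$, and the bad objectives of $Ax\le_K0$ form the set $C^*\setminus\Gamma$.*
2. *Let $L$ be a subspace defined by firm equations. Then $C\subseteq L$, and a form is certified if and only if it agrees on $L$ with a certified form.*

**Proof** The first equality is [14, Corollary 16.3.2]. The feasible set of $Ax\le_K0$ is $-C$, so $\operatorname{val}(P_c)$ is $0$ for $c\in C^*$ and $+\infty$ otherwise. The dual is feasible exactly when $c\in\Gamma$, and all its solutions have value $0$. This proves (1). For (2), every form vanishing on $L$ is a linear combination of the defining firm equations, so it belongs to $\Gamma$. $\square$

## 2 Rational objectives of general conic systems

Recall that $K$ is *nice* if $K^*+F^\perp$ is closed for every face $F$. Semidefinite cones and products of second order cones are nice [9, 10]. Let $\operatorname{dir}(z,K)$ be the cone of feasible directions of $K$ at $z$.

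Pataki's general theorem [10] says the following. If $K$ is nice and $z$ is a maximum slack, then $P$ is badly behaved if and only if $\mathcal R(A)+\mathbb Rb$ meets $\operatorname{cl}\operatorname{dir}(z,K)\setminus\operatorname{dir}(z,K)$. The next result follows by tracking rationality in the construction of a bad objective in [11].

**Proposition 1.** *Let $K$ be nice and $P$ badly behaved. If the linear subspace $X_0$ parallel to the affine hull of $P$ has a rational basis, then $P$ has a bad rational objective. This applies to every badly behaved rational semidefinite or second order conic system that has a rational maximum slack.*

**Proof** Let $z=b-Ax^0$, with $x^0$ in the relative interior of $P$. Take $v\in\mathcal R(A)+\mathbb Rb$ in $\operatorname{cl}\operatorname{dir}(z,K)\setminus\operatorname{dir}(z,K)$. Both $z$ and $-z$ are feasible directions, so after adding a multiple of $z$ we may assume $v=A\hat x$.

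We have $\hat x\notin X_0$, since otherwise $x^0-\epsilon\hat x\in P$ for small $\epsilon>0$, and $v$ would be a feasible direction. Hence some rational $c\in X_0^\perp$ satisfies $\langle c,\hat x\rangle<0$.

This objective is constant on $P$. A dual solution $y$ with value $\operatorname{val}(P_c)$ would therefore satisfy $\langle y,z\rangle=0$, and so be nonnegative on $\operatorname{cl}\operatorname{dir}(z,K)$. But $\langle y,v\rangle=\langle c,\hat x\rangle<0$. Thus $c$ is bad.

Finally, $X_0=\{x\mid Ax\in\operatorname{lin}F\}$, where $F$ is the smallest face of $K$ containing $z$. For the two classes of cones in the statement, $\operatorname{lin}F$ has a rational basis when $z$ is rational. $\square$

**Proof of Corollary 1** Theorems 1 and 2 reduce Hilbert's tenth problem over $\mathbb Q$ to the two questions, using homogeneous badly behaved systems.

Conversely, Definition 1 is a first order condition on $c$ over the reals. Quantifier elimination [18] computes a description of the bad objectives as a finite union of sets given by rational polynomial equations and strict inequalities. By the four squares theorem, a rational number $g$ is positive if and only if $(a_1^2+\dots+a_4^2)g=1$ has a rational solution. Replacing conjunctions by sums of squares and disjunctions by products, we obtain one equation. It has a rational solution exactly when a bad rational objective exists. $\square$

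**Proof of Corollary 2** The vector (1.1) is integral with first component $1$ if and only if $\lambda=1$ and $t\in\mathcal V\cap\mathbb Z^k$. This proves (1).

Undecidability in (2) follows from Corollary 1. Whether a *given* rational objective is bad is decidable by [18], so a computable bound would yield a decision procedure.

For (3), Theorem 3 gives a quadratic system that has a rational solution with $t_1=\nu$ exactly when $\nu\in E$. Append the polynomial $t_1-\nu$ and apply the construction of Section 3. Its data are affine in the coefficients of the polynomials and in an integer $\rho$, which only needs to satisfy (3.2). We may take $\rho=\rho_0+2\nu$ with $\rho_0$ fixed. $\square$

## 3 Semidefinite systems with prescribed bad rational objectives

We first build a constraint whose bad objectives encode the *real* zeros of the $f_j$. It also has trivial bad objectives, which exist whether or not there are zeros. We then change coordinates over $\mathbb Q(\sqrt2)$, so that only the objectives coming from rational zeros are rational. Finally we restore integer data without changing the bad objectives.

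Let $N=k+3$. Index the coordinates of $\mathbb R^N$ by $0,1,\dots,k+1,*$, in this order, and put
$$
p(t)=(1,\ t_1,\dots,t_k,\ 1+\|t\|^2,\ 0)^T.
$$
Let $Q_1,\dots,Q_{s+2}$ be the Hessians of the quadratic forms
$$
p_0^2f_j(p_1/p_0,\dots,p_k/p_0)\quad(j=1,\dots,s),\qquad p_0p_{k+1}-\sum_{i=0}^kp_i^2,\qquad p_*^2 .
$$
They are integer matrices. Let $W\subseteq\mathbb R^N$ be the common zero set of these forms. We use two facts about $W$.

- Its points with $p_0\ne0$ are the nonzero multiples of the vectors $p(t)$, where $t$ is a common real zero of the $f_j$.
- Its only point with $p_{k+1}=0$ is the origin. Hence $W$ contains no two-dimensional subspace.

Let $Q$ be the $N^2\times(s+2)$ matrix whose $j$th column $q_j$ lists the entries of $Q_j$, so that $q_j^T(p\otimes p')=p^TQ_jp'$. For $X\in\mathcal S^N$ and $e\in\mathbb R$ define
$$
G(X,e)=\begin{pmatrix}X\otimes I+I\otimes X& eQ\\ eQ^T&0\end{pmatrix}.
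$$
Since $Q\ne0$, we have $G(X,e)\succeq0$ if and only if $X\succeq0$ and $e=0$.

**Lemma 2.** *The constraint $G(X,e)\succeq0$ certifies the form $R\bullet X+\mu e$, where $R\in\mathcal S^N$, if and only if $R\succeq0$ and either $\mu=0$ or $\mathcal R(R)\not\subseteq W$.*

**Proof** Put $U=\mathcal R(R)$. Suppose that $R\bullet X+\mu e=Y\bullet G(X,e)$ identically, where $Y\succeq0$ is partitioned like $G$. Taking $e=0$ and $X\succeq0$ shows $R\succeq0$.

Now let $X$ be the orthogonal projection onto $U^\perp$. Then
$$Y_{11}\bullet(X\otimes I+I\otimes X)=R\bullet X=0.$$
The nullspace of $X\otimes I+I\otimes X$ is $U\otimes U$, so
$$\mathcal R(Y_{12})\subseteq\mathcal R(Y_{11})\subseteq U\otimes U.$$
If $U\subseteq W$, polarization shows that each $q_j$ is orthogonal to $U\otimes U$. In that case $\mu=2\,Q\bullet Y_{12}=0$.

For the converse we may assume $R\ne0$. The matrix $Y_{11}=(R\otimes R)/(2\operatorname{tr}R)$ has range $U\otimes U$ and produces the term $R\bullet X$. If $\mu=0$, set the other blocks to zero.

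Otherwise choose $p\in U$ and $j$ with $p^TQ_jp\ne0$. Let the $j$th column of $Y_{12}$ be $\mu\,(p\otimes p)/(2p^TQ_jp)$, and let its other columns be zero. Then $2\,Q\bullet Y_{12}=\mu$ and $\mathcal R(Y_{12})\subseteq\mathcal R(Y_{11})$. So $Y\succeq0$ when $Y_{22}$ is a large multiple of the identity. $\square$

**Proof of Theorem 1**

*The coordinates.* The variables are $x_{ij}$ for $i\le j$, in lexicographic order, followed by two more variables $x'$ and $x''$. Define a symmetric matrix $X$ of linear forms by
$$
X_{00}=x_{00}+\sqrt2\,x',\qquad X_{**}=x_{**}+\sqrt2\,x'',
$$
$$
X_{ii}=2x_{ii}\quad(1\le i\le k+1),\qquad X_{ij}=x_{ij}\quad(i<j).
$$
A bar over an expression means that $\sqrt2$ is replaced by $-\sqrt2$ in its coefficients. Set
$$
e=\bar X_{00},\qquad \ell=\operatorname{tr}\bar X .
$$
Then $(X,e,\ell)$ is a real coordinate system on the space of variables. Hence every objective can be written uniquely as
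$$
c=R\bullet X+\mu e+\alpha\ell. \tag{3.1}
$$

*A system over $\mathbb Q(\sqrt2)$.* Fix an integer
$$
\rho>2N+(\text{the sum of the absolute values of the entries of }Q), \tag{3.2}
$$
and let
$$
H=\bigl(G(X,e)+\rho\,\ell\,I\bigr)\oplus\bigl(-\sqrt2\,\ell\bigr).
$$
Both $\rho\ell$ and $-\sqrt2\ell$ occur on the diagonal of $H$, so the equation $\ell=0$ is firm. Thus $H\succeq0$ defines the cone
$$
C=\{x\mid X\succeq0,\ e=\ell=0\}.
$$
The form (3.1) lies in $C^*$ exactly when $R\succeq0$.

Let $\Gamma$ be the cone certified by $H\succeq0$. By Lemma 1(2), membership of (3.1) in $\Gamma$ is decided by the condition of Lemma 2. Since $W$ contains no two-dimensional subspace,
$$
C^*\setminus\Gamma=\{\,pp^T\bullet X+\mu e+\alpha\ell\ \mid\ p\in W,\ \mu\neq0,\ \alpha\in\mathbb R\,\}. \tag{3.3}
$$
In particular,
$$
\text{every form that is positive on } C\setminus\{0\}\text{ belongs to }\Gamma. \tag{3.4}
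$$

*An integer system.* The conjugate of $H$ is
$$
\bar H=\bigl(G(\bar X,X_{00})+\rho(\operatorname{tr}X)I\bigr)\oplus\bigl(\sqrt2\operatorname{tr}X\bigr).
$$
On $C$ we have $\bar X_{00}=0$ and $\bar X_{**}=-\sum_{i=1}^{k+1}X_{ii}$, and the other entries of $\bar X$ equal those of $X$. So $X_{00}$ and all entries of $\bar X$ have absolute value at most $\operatorname{tr}X$. The spectral norm of $G(\bar X,X_{00})$ is therefore at most $(2N+\|Q\|)\operatorname{tr}X$.

By (3.2), $\bar H\succ0$ on $C\setminus\{0\}$. Then (3.4) shows that every form certified by $\bar H\succeq0$ already lies in $\Gamma$. Appending this constraint thus changes neither $C$ nor $\Gamma$.

For a symmetric matrix $J$ with coefficients in $\mathbb Z[\sqrt2]$, put
$$
J^\natural=T^T(J\oplus\bar J)T=\begin{pmatrix}J+\bar J&\sqrt2(J-\bar J)\\ \sqrt2(J-\bar J)&2(J+\bar J)\end{pmatrix},\qquad T=\begin{pmatrix}I&\sqrt2I\\ I&-\sqrt2I\end{pmatrix}.
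$$
This matrix has integer coefficients, and $T$ is invertible. Our system is
$$
H^\natural(x)\preceq0. \tag{3.5}
$$
It has polynomial size. By Lemma 1 its bad objectives are the forms (3.3). These include $e$, so the system is badly behaved. The point with $X=-I$ and $e=\ell=0$ lies in the relative interior of the feasible set $-C$, and gives a maximum rank slack over $\mathbb Q(\sqrt2)$.

*The rational bad objectives.* In the original variables, the form (3.1) has the following coefficients.

| variable | coefficient |
|---|---|
| $x_{00}$ | $R_{00}+\mu+\alpha$ |
| $x'$ | $\sqrt2(R_{00}-\mu-\alpha)$ |
| $x_{**}$ | $R_{**}+\alpha$ |
| $x''$ | $\sqrt2(R_{**}-\alpha)$ |
| $x_{ii}$, $1\le i\le k+1$ | $2(R_{ii}+\alpha)$ |
| $x_{ij}$, $i<j$ | $2R_{ij}$ |

Suppose that $c$ is rational and belongs to (3.3). Since $R_{**}=0$, both $\alpha$ and $\sqrt2\alpha$ are rational, so $\alpha=0$. If $R_{00}$ were zero, the same argument would give $\mu=0$, which is excluded. Hence
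$$R=\lambda\,p(t)p(t)^T,$$
where $\lambda>0$ and $t$ is a common real zero of the $f_j$.

Put $\theta=1+\|t\|^2$. The coefficients of $x_{0,k+1}$, $x_{k+1,k+1}$ and $x_{i,k+1}$ $(1\le i\le k)$ are
$$2\lambda\theta,\qquad 2\lambda\theta^2,\qquad 2\lambda\theta t_i.$$
Taking quotients shows that $\theta$, $t$ and $\lambda$ are rational. As $\lambda+\mu$ and $\sqrt2(\lambda-\mu)$ are rational too, we get $\mu=\lambda$. Thus $t\in\mathcal V$ and $c=2\lambda\varphi(t)$, where
$$
\varphi(t)=\bigl((p_i(t)p_j(t))_{i\le j},\ 0,\ 0\bigr).
$$
Conversely, let $t\in\mathcal V$ and let $\lambda>0$ be rational. The choice $R=\lambda p(t)p(t)^T$, $\mu=\lambda$, $\alpha=0$ shows that $2\lambda\varphi(t)$ belongs to (3.3). This proves (1.1).

*The other two pathologies.* Let $(V_0,B_0)$ be one of the pairs
$$
\left(\begin{pmatrix}1&0\\0&-1\end{pmatrix},\begin{pmatrix}1&0\\0&1\end{pmatrix}\right),\qquad\left(\begin{pmatrix}0&1\\1&0\end{pmatrix},\begin{pmatrix}1&0\\0&0\end{pmatrix}\right).
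$$
The second pair is the basic bad system of [10]. Put $J=eV_0+\rho\ell I_2$, and append $J^\natural(x)\preceq B_0^\natural$ to (3.5). Up to congruence, this appends $J(x)\preceq B_0$ and $\bar J(x)\preceq B_0$.

On $C\setminus\{0\}$ we have $J=0$ and $\bar J=X_{00}V_0+\rho(\operatorname{tr}X)I_2\succ0$. So the feasible set is still $-C$. The dual becomes
$$
\inf\{B_0\bullet(Y+Y')\mid Y,Y'\succeq0,\ \ c-Y\bullet J-Y'\bullet\bar J\in\Gamma\}.
$$
For $c\in\Gamma$ it attains the value $0$.

Now let $c$ belong to (3.3). By (3.4) we have $Y'\bullet\bar J\in\Gamma$, so replacing $Y'$ by $0$ preserves feasibility and does not increase the value. Also, by (3.3), $c-Y\bullet J\in\Gamma$ if and only if $V_0\bullet Y=\mu$. The dual thus reduces to
$$
\inf\{B_0\bullet Y\mid V_0\bullet Y=\mu,\ Y\succeq0\},\qquad\mu\ne0 .
$$
For the first pair its value is $|\mu|>0$. For the second pair its value is $0$ and is not attained. $\square$

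**Remark 1.** The semidefinite case of Corollary 1 also holds for systems with a compact feasible set. Let $g=\ell+\bar\ell$, an integer form, and append to (3.5) two scalar inequalities expressing $g(x)=-1$. The feasible set becomes $-C_1$, where $C_1=\{x\in C\mid\operatorname{tr}X=1\}$.

Now $\operatorname{val}(P_c)=-\nu$ exactly when $c-\nu g$ has minimum $0$ on $C_1$. A dual solution with this value exists exactly when $c-\nu g\in\Gamma$. All forms in (3.3) have minimum $0$ on $C_1$, so the bad objectives are
$$
(pp^T\bullet X+\mu e)+(\alpha\ell+\nu g),\qquad p\in W,\quad\mu\ne0,\quad\alpha,\nu\in\mathbb R.
$$
The first summand does not involve $x_{**}$ or $x''$. The second equals $(\alpha+2\nu)g/2-\sqrt2\alpha(x'+x'')$, so it is rational as soon as its coefficients of $x_{**}$ and $x''$ are. If the sum is rational, then so is the first summand. Hence a bad rational objective again exists if and only if $\mathcal V\ne\emptyset$.

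## 4 Second order conic systems

Neither the matrix $G$ nor the operation $\natural$ is available for second order cones. Here we encode the equations by the cancellation of irrational terms in a squared norm.

All constraints below have the form $a\ge\sqrt q$, where $a$ is a rational linear form and $q$ is a sum of squares of rational linear forms. The constraint $a\ge\|\xi\|$ certifies the forms $\kappa a+w^T\xi$ with $\kappa\ge\|w\|$.

We write $aa'\ge\|\xi\|^2$ for the constraint $a+a'\ge\sqrt{(a-a')^2+4\|\xi\|^2}$. It certifies the forms
$$
\kappa a+\eta a'+w^T\xi,\qquad \kappa,\eta\ge0,\quad4\kappa\eta\ge\|w\|^2 .
$$

For a positive integer $n$, let $[a'=\sqrt n\,a]$ stand for the pair of constraints
$$
a'\ge\sqrt{na^2},\qquad na\ge\sqrt{na'^2}.
$$
They certify the cone generated by $a'\pm\sqrt n\,a$ and $\sqrt n\,a\pm a'$. So the equation $a'=\sqrt n\,a$ is firm. On its solution space the pair says $a\ge0$, and certifies just the nonnegative multiples of $a$.

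We also need to enforce an irrational equation *without* making it firm. Put
$$\zeta_2=\sqrt{2+\sqrt2},\qquad \zeta_3=\sqrt{3+\sqrt2}.$$
The next lemma is proved in the Appendix.

**Lemma 3.** *There is a homogeneous rational second order conic system $\mathcal W(u,v)$, in the variables $u,v$ and four auxiliary variables $g_2,g_2',g_3,g_3'$, with the following properties. Writing $e=v-\sqrt2u$, the equations*
$$
g_n'=\sqrt2\,g_n,\qquad g_n=\zeta_nu+e/\zeta_n\qquad(n=2,3)
$$
*are firm. On their solution space the system holds if and only if $u\ge0$ and $e=0$, and its certified forms restrict to exactly*
$$
O(u,e)=\{0\}\cup\{\kappa u+\mu e\mid\kappa>0,\ \mu\in\mathbb R\}.
$$

**Lemma 4.** *The numbers $1,\zeta_2,\zeta_3$ are linearly independent over $\mathbb F=\mathbb Q(\sqrt2,\sqrt3,\sqrt5)$.*

**Proof** An element of $\mathbb Q(\sqrt2)$ that is a square in $\mathbb F$ is $1$, $3$, $5$ or $15$ times a square in $\mathbb Q(\sqrt2)$. Its norm from $\mathbb Q(\sqrt2)$ to $\mathbb Q$ is therefore a rational square. The norms of $\zeta_2^2$, $\zeta_3^2$ and their product are $2$, $7$ and $14$. Hence $\mathbb F(\zeta_2,\zeta_3)$ has degree four over $\mathbb F$. $\square$

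**Proof of Theorem 2**

*Bilinear equations.* Let $\sigma,\tau$ have coordinates $0,\dots,k$. Let $M_1,\dots,M_r$ be the Hessians of the degree two homogenizations of the $f_j$, together with the matrices of the bilinear forms $\sigma_0\tau_i-\sigma_i\tau_0$. When $\sigma_0\tau_0\ne0$, the latter forms vanish exactly when $\sigma$ and $\tau$ are proportional. So $\mathcal V\ne\emptyset$ if and only if some $\sigma,\tau\in\mathbb Q^{k+1}$ satisfy
$$
\sigma_0\tau_0\ne0,\qquad\sigma^TM_j\tau=0\quad(j=1,\dots,r). \tag{4.1}
$$

*The system.* The *base variables* are scalars $u_0,\dots,u_{r+2}$, scalars $h_1,\dots,h_r$, vectors $\xi_1,\dots,\xi_r\in\mathbb R^{k+1}$, and scalars $\xi_0,\xi_{r+1}$. The *base constraints* are
$$
u_jh_j\ge\|\xi_j\|^2\ \ (1\le j\le r),\qquad 6u_0\ge\sqrt{6\xi_0^2},\qquad 15u_{r+1}\ge\sqrt{15\xi_{r+1}^2},\qquad u_{r+2}\ge0 .
$$
They certify the closed cone $\Gamma_0$ of forms
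$$c_0=\sum_j\kappa_ju_j+\sum_j\eta_jh_j+\sum_j w_j^T\xi_j$$
whose coefficients satisfy
$$
\kappa_j,\eta_j\ge0,\quad 4\kappa_j\eta_j\ge\|w_j\|^2\quad(1\le j\le r),
$$
$$
\kappa_0\ge\sqrt6\,|w_0|,\qquad\kappa_{r+1}\ge\sqrt{15}\,|w_{r+1}|,\qquad\kappa_{r+2}\ge0 .
$$

Define integer forms $\psi_i,\psi_i'$ $(0\le i\le k)$ by the following identities in $\sigma$ and $\tau$:
$$
\sum_i\sigma_i\psi_i=\sigma_0(\xi_0+\xi_{r+1})+\sum_{j=1}^r\sigma^T\xi_j,\qquad
\sum_i\tau_i\psi_i'=3\tau_0u_{r+1}+\sum_{j=1}^r(M_j\tau)^T\xi_j .
$$
Let $a=\rho(\sum_j u_j+\sum_j h_j)$, where $\rho$ is now $4$ plus the sum of the absolute values of all entries of the $M_j$. Then $a$, $a+\psi_i$ and $a+\psi_i'$ belong to $\Gamma_0$.

With new variables $v_j,d,d',d_i,d_i'$, append the constraints
$$
\begin{aligned}
&\mathcal W(u_j,v_j)&&(0\le j\le r+2),\\
&[\,v_0+v_j=\sqrt2\,(u_0+u_j)\,]&&(1\le j\le r+2),\\
&[\,d=\sqrt3\,a\,],\quad[\,d_i=\sqrt3\,(a+\psi_i)\,]&&(0\le i\le k),\\
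&[\,d'=\sqrt5\,a\,],\quad[\,d_i'=\sqrt5\,(a+\psi_i')\,]&&(0\le i\le k).
\end{aligned}
$$
Each copy of $\mathcal W$ has its own auxiliary variables. Write the whole collection as $Ax\in K$. The system of the theorem is $Ax\le_K0$. It is rational and has polynomial size.

*Its bad objectives.* Let $L$ be the subspace defined by the bracketed equations and by the equations of Lemma 3 for each copy of $\mathcal W$. All these equations are firm. The base variables and $e=v_0-\sqrt2u_0$ are coordinates on $L$, and there $v_j-\sqrt2u_j=-e$ for $j\ge1$.

On $L$, the condition $Ax\in K$ amounts to the base constraints and $e=0$. The bracketed pairs contribute only forms in $\Gamma_0$, so the certified forms restrict to
$$
\Gamma_0+\sum_{j=0}^{r+2}O(u_j,e).
$$
Consider an objective with restriction $c_0+\mu e$. It has a finite value exactly when $c_0\in\Gamma_0$. In that case it is certified exactly when $\mu=0$, or $c_0-\epsilon u_j\in\Gamma_0$ for some $j$ and some $\epsilon>0$.

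By Lemma 1, the objective is therefore bad if and only if $\mu\ne0$,
$$
\kappa_0=\sqrt6\,|w_0|,\qquad\kappa_{r+1}=\sqrt{15}\,|w_{r+1}|,\qquad\kappa_{r+2}=0, \tag{4.2}
$$
and for each $1\le j\le r$,
$$
\text{either }\ \eta_j>0\ \text{ and }\ 4\kappa_j\eta_j=\|w_j\|^2,\qquad\text{or }\ (\kappa_j,\eta_j,w_j)=0. \tag{4.3}
$$
In particular $e$ is a bad objective, so the system is badly behaved.

*Restrictions of rational objectives.* Given a rational objective, let $\nu_j$, $\sigma_i$ and $\tau_i$ be its coefficients of $v_j$, $d_i$ and $d_i'$. On $L$, its terms in $g_n$ and $g_n'$ from the $j$th copy of $\mathcal W$ combine to $\beta_{nj}g_n$, with $\beta_{nj}\in\mathbb Q(\sqrt2)$. The multiples of $a$ coming from $d,d',d_i,d_i'$ add up to $\omega a/\rho$, with $\omega\in\sqrt3\,\mathbb Q+\sqrt5\,\mathbb Q$.

Write $\equiv$ for equality up to a rational number or vector. The restriction to $L$ then satisfies
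$$
\begin{aligned}
\kappa_j&\equiv\sqrt2\,\nu_j+\beta_{2j}\zeta_2+\beta_{3j}\zeta_3+\omega\qquad(j\ne r+1),\\
\kappa_{r+1}&\equiv\sqrt2\,\nu_{r+1}+\beta_{2,r+1}\zeta_2+\beta_{3,r+1}\zeta_3+\omega+3\sqrt5\,\tau_0,\\
\eta_j&\equiv\omega,\qquad w_j\equiv\sqrt3\,\sigma+\sqrt5\,M_j\tau\qquad(1\le j\le r),\\
w_0&\equiv w_{r+1}\equiv\sqrt3\,\sigma_0 .
\end{aligned} \tag{4.4}
$$
All these parameters, and the suppressed rational terms, can be prescribed independently. If every $\beta_{nj}$ vanishes, then
$$\mu=\nu_0-\sum_{j\ge1}\nu_j.$$

*A bad rational objective gives a solution.* Suppose that (4.2)–(4.4) hold and $\mu\ne0$. All $\eta_j$ and all entries of the $w_j$ lie in $\mathbb F$. By (4.2) and (4.3), so do all $\kappa_j$. Lemma 4 now shows that every $\beta_{nj}$ is zero.

We compare coefficients in the basis $\{\sqrt n: n\text{ divides }30\}$ of $\mathbb F$ over $\mathbb Q$.

- From $\kappa_{r+2}=0$ we get $\nu_{r+2}=0$ and $\omega=0$.
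- Let $1\le j\le r$. Then $\eta_j$ is rational, so (4.3) gives $\kappa_j\in\mathbb Q(\sqrt3,\sqrt5)$. Hence $\nu_j=0$ and $\kappa_j$ is rational. So $\|w_j\|^2=4\kappa_j\eta_j$ is rational. Its coefficient of $\sqrt{15}$ is $2\sigma^TM_j\tau$, which must vanish.
- From $\kappa_{r+1}=\pm\sqrt{15}\,w_{r+1}$ we get $\nu_{r+1}=0$ and $\tau_0=\pm\sigma_0$.
- From $\kappa_0=\pm\sqrt6\,w_0$ we get $\nu_0=\pm3\sigma_0$.

Since $\nu_0=\mu\ne0$, we conclude that $\sigma_0\tau_0\ne0$. Thus (4.1) holds.

*A solution gives a bad rational objective.* Let $t\in\mathcal V$ and $\sigma=\tau=(1,t)$. Take $\nu_0=3$, and let $\omega$, all $\beta_{nj}$ and the other $\nu_j$ be zero. Choose the rational terms in (4.4) so that
$$
w_0=w_{r+1}=\sqrt3,\qquad\kappa_0=3\sqrt2,\qquad\kappa_{r+1}=3\sqrt5,\qquad\kappa_{r+2}=0,
$$
and, for $1\le j\le r$,
$$
\eta_j=1,\qquad w_j=\sqrt3\,\sigma+\sqrt5\,M_j\tau,\qquad\kappa_j=\tfrac14\bigl(3\|\sigma\|^2+5\|M_j\tau\|^2\bigr).
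$$
Then $\mu=3$ and (4.2) holds. Condition (4.3) holds because $\sigma^TM_j\tau=0$. $\square$

## A Appendix

**Verification of Example 1** Put $\ell=x_1-\sqrt2$ and $e=\sqrt2x_2-x_3$. Define
$$
g=(0,\sqrt2,-1,0,0)^T,\qquad g'=(0,0,0,\sqrt2,-1)^T,\qquad h_\pm=(1,\mp1,0,0,0)^T .
$$
Direct computation gives
$$g^TSg=4\ell,\qquad g'^TSg'=-2\sqrt2\,\ell,\qquad g^TSg'=0,$$
and
$$
(h_\pm+\lambda g)^TS\,(h_\pm+\lambda g)=2(\sqrt2\mp x_2)+2\lambda e+(\text{a multiple of }\ell). \tag{A.1}
$$
So feasibility implies $\ell=e=0$ and $|x_2|\le\sqrt2$. Conversely, when $\ell=e=0$, the second block is positive semidefinite and $Sg=0$. Then $S\succeq0$ reduces to the condition on its leading $2\times2$ block, which is $|x_2|\le\sqrt2$.

Write an objective as $\gamma x_2+\mu e+\alpha x_1$. Its optimal value is $\sqrt2(|\gamma|+\alpha)$. A dual solution with this value is a matrix $Y\succeq0$ such that, identically in $x$,
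$$
Y\bullet S(x)=\sqrt2|\gamma|-\gamma x_2-\mu e-\alpha\ell .
$$
The vectors $g$ and $g'$ produce all multiples of $\ell$. Together with (A.1), they provide $Y$ whenever $\gamma\ne0$ or $\mu=0$.

If $\gamma=0$, any such $Y$ is orthogonal to $S(\sqrt2,0,0)$, whose nullspace is spanned by $g$ and $g'$. Then $Y\bullet S(x)$ is a multiple of $\ell$, which forces $\mu=0$. So the bad objectives are exactly those with $\gamma=0$ and $\mu\ne0$. $\square$

**Proof of Lemma 3** For $n=2,3$ put $a_n=nu+v$, and impose
$$
[\,g_n'=\sqrt2\,g_n\,],\qquad g_n(ng_n+g_n')\ge a_n^2,\qquad a_n\ge\sqrt{\tfrac n2g_n^2+g_ng_n'+\tfrac n4g_n'^2}. \tag{A.2}
$$
Also impose
$$
g_3\ge\sqrt{u^2+g_2^2}. \tag{A.3}
$$
The form under the root in (A.2) is a sum of squares of rational linear forms, since it equals
$$(g_n+g_n'/2)^2+2(n-2)(g_n/2)^2+(n-1)(g_n'/2)^2.$$

The equations $g_n'=\sqrt2g_n$ are firm. On their solution space the other two constraints in (A.2) become
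$$g_n\cdot\zeta_n^2g_n\ge a_n^2,\qquad a_n\ge\sqrt{\zeta_n^2g_n^2}.$$
These certify the cones generated by $\zeta_ng_n\pm a_n$ and by $a_n\pm\zeta_ng_n$, respectively. By Lemma 1(2), the equation $a_n=\zeta_ng_n$ is firm as well. As $a_n=\zeta_n^2u+e$, it reads $g_n=\zeta_nu+e/\zeta_n$.

Now restrict to the solution space of all four equations. There (A.2) says $g_n\ge0$, and certifies only nonnegative multiples of $g_n$. These lie in $O(u,e)$.

It remains to examine (A.3). We have
$$
(g_3,u,g_2)=u\,(\zeta_3,1,\zeta_2)+e\,(\zeta_3^{-1},0,\zeta_2^{-1}),
$$
and therefore
$$
g_3^2-u^2-g_2^2=(\zeta_3^{-2}-\zeta_2^{-2})\,e^2 .
$$
The coefficient of $e^2$ is negative, so (A.3) holds exactly when $e=0$ and $u\ge0$.

By Lemma 1(1), the forms $\kappa u+\mu e$ certified by (A.3) make up a convex cone whose closure is the halfplane $\kappa\ge0$. This cone therefore contains the open halfplane $\kappa>0$. A multiplier giving $\kappa=0$ is orthogonal to the boundary point $(\zeta_3,1,\zeta_2)$ of the second order cone. It is thus a multiple of $(\zeta_3,-1,-\zeta_2)$, and gives $\mu=0$. Hence the certified cone is $O(u,e)$. $\square$
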